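# The Price of a Lucky Guess: A 3/2-Power Law for Rotation-Consistent Answers with Bounded Flicker

Claude

*Autonomous unpublished manuscript*

## Abstract

A top-down scene keeps its meaning when the camera turns or drifts. Benchmarks use this to discount lucky guesses, by crediting an answer only when it survives every view. We ask how much of an image an ungrounded guess must read to survive as well. Scenes are i.i.d. textures, and the field of view has polynomial size. The views comprise every heading, every shift of length at most $D$, and every one-to-one rounding of these motions to the pixel grid with error at most three pixels. The *flicker* of a guess is the expected number of adjacent-pixel swaps that change its answer. For guesses with flicker at most one, we prove that $D^{3/2}$ adaptively chosen pixels are necessary and, when pixels carry $\Theta(\log D)$ bits, sufficient, up to logarithmic factors. For flicker at most $\beta\in[1/D,1]$, the answer is $D^{3/2}\beta^{-1/2}$. Without a flicker condition, we place the exponent between $4/3$ and $3/2$. Both lower bounds exceed the birthday bound of order $D$ known for shift-consistent hashing. The constructed guess knows nothing about the question, yet the reliability analysis of TDBench classifies almost all of its correct answers as knowledge.

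## 1 Introduction

A downward-facing camera has no preferred heading. A drone that turns, or drifts a little, still sees the same objects, so a model that understands the scene should still give the same answers about them. Top-down imagery is therefore a natural setting for separating knowledge from luck.

Hou et al. (2025) build TDBench on this observation. Their RotationalEval (RE) credits a question only if all four quarter turns are answered correctly. Their reliability analysis treats guesses as independent across rotations, so a guess among four options should pass with probability $1/256$.

Nothing forces a guess to behave this way. An answer computed from the central pixel is the same in all four views. The natural repair is a harder test, in which the camera takes any heading and moves by up to $D$ pixels. One might hope that a guess can then stay consistent only by examining a region of area about $D^2$.

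Arbitrary headings introduce a difficulty that quarter turns and lattice shifts do not have. A rotated image must be rounded to the pixel grid, so different views disagree slightly about every relative position. Existing sublinear hashes for shifts follow long chains of exact pixel offsets, which rounding breaks. The existing lower bound counts collisions between two sets of queries, and it does not detect rounding at all.

We determine the cost of this difficulty. Our contributions are:

- **A Guess That Survives Every View.** On textures with $\Theta(\log D)$ bits per pixel, we construct a guess that reads $\tilde O(D^{3/2})$ pixels. With probability tending to one, it gives the same answer in all views simultaneously.
- **A Matching Lower Bound.** Every consistent guess with bounded flicker and a polynomial field of view must read $\tilde\Omega(D^{3/2})$ pixels of an i.i.d. texture. Without the flicker condition, it must still read $\tilde\Omega(D^{4/3})$.
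- **A Limit on Reliability Analysis.** On questions whose answer is independent of the texture and of the view, our guess has RE and adjusted accuracy $1/4-o(1)$, whichever views are used.

## 2 Related Works

### 2.1 Consistency-Based Evaluation

MMBench (Liu et al., 2024) requires consistency under cyclic shifts of the answer options, and TDBench requires it under rotations. Zhang et al. (2026) document judges that are consistent and wrong. Khanbayov & Kurban (2026) characterize the systematic misreadings that a suite of edits cannot detect. Canonicalization (Kaba et al., 2023) makes an arbitrary predictor invariant under an exact group action. These works show that consistency does not imply correctness. We study how many pixels consistency itself requires.

### 2.2 Hashing for Shifts

The closest work is that of Boyle et al. (2022), which builds on Dinur et al. (2018). They use $q$ queries to select a landmark that is stable under lattice shifts. In the plane they achieve error $\tilde O(q^{-7/8})$ per unit shift, prove a birthday lower bound of order $1/q$, and conjecture that a random-walk algorithm nearly attains it. Their views share an exact lattice and a common orientation. Ours share neither.

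Our construction uses coalescing pointer walks (Pollard, 1978), distinguished points (van Oorschot & Wiener, 1999), min-wise hashing (Broder, 1997), and random thresholds for heavy hitters (Impagliazzo et al., 2022). Benjamini et al. (2005) used coalescing paths to build functions that rarely read any given bit.

### 2.3 Lower Bounds for Decision Trees

We adapt the hybrid argument of O'Donnell et al. (2005). They resample each queried coordinate, whereas we relocate it within a block. Relocated pixels remain correlated with the algorithm. We control this correlation by combining the argument of Schramm & Steif (2010), a density-restoring partition in the style of Göös et al. (2017), and an inequality of Keller et al. (2023).

## 3 Design of the Test

### 3.1 Scenes and Views

A **scene** is an array $\omega\in\Sigma^{\mathbb Z^2}$ of i.i.d. pixels from a finite alphabet. A **view** is a bijection $\pi$ of $\mathbb Z^2$ such that, for some rotation $R$ and some vector $v$ with $|v|\le D$,

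$$|\pi(u)-(Ru+v)|\le 3\qquad\text{for all }u\in\mathbb Z^2 .$$

The motion $u\mapsto Ru+v$ is its **pose**, and the displayed image is $\omega\circ\pi$. We write $\mathcal V(D)$ for the set of views.

Every pose has a view. Up to quarter turns, a rotation has angle at most $45^\circ$ and is a product of three shears (Paeth, 1986). Rounding each shear gives a bijection. The three errors contribute at most $0.5+0.55+0.5$, and rounding $v$ adds at most $0.71$.

### 3.2 Guesses

A **$q$-pixel guess** is a function $f$ with values in $\{0,1,2,3\}$, computed by a decision tree that adaptively reads at most $q$ pixels. We require each answer to have probability $1/4$. The tree may read only pixels within distance $D^2$ of the image center. Computation is unrestricted.

### 3.3 Inconsistency and Flicker

Let $\tau_e$ swap the endpoints of a lattice edge $e$. Define

$$\mathrm{Inc}(f)=\Pr\big[\exists\,\pi\in\mathcal V(D): f(\omega\circ\pi)\ne f(\omega)\big],\qquad 
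\mathrm{Flk}(f)=\sum_e\Pr\big[f(\omega\circ\tau_e)\ne f(\omega)\big].$$

Inconsistency is the probability that some view changes the answer. Flicker concerns only the smallest rounding changes, and counts how many of them change it.

## 4 Results

### 4.1 Setup

Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $D$ exceeds an absolute constant. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log D$.

### 4.2 Main Results

**Theorem 1 (A guess that survives every view).** *Let $1/D\le\beta\le1$, and let pixels be uniform on an alphabet whose size is a multiple of $4$ and at least $4D^{12}$. There is a $q$-pixel guess $f$ with*

$$q\le D^{3/2}\beta^{-1/2}(\log D)^C,\qquad \mathrm{Inc}(f)\le\frac1{\log D},\qquad \mathrm{Flk}(f)\le\beta .$$

*It reads only pixels within distance $D(\log D)^C$ of the center.*

**Theorem 2 (Lower bounds).** *Let pixels be i.i.d. with any law on any finite alphabet. Let $f$ be a $q$-pixel guess with $\mathrm{Inc}(f)\le1/5$.*

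*(a) If $\mathrm{Flk}(f)\le\beta$, where $1/D\le\beta\le1$, then $q\ge cD^{3/2}\beta^{-1/2}/\log^3D$.*

*(b) With no condition on flicker, $q\ge cD^{4/3}/\log^3D$.*

The proofs are in Appendices A and B. For the alphabets of Theorem 1, the optimal budget at flicker $\beta$ is therefore $\tilde\Theta(D^{3/2}\beta^{-1/2})$.

**Where the Exponent Comes From.** The following heuristic motivates both proofs. Suppose a guess follows a chain of $K$ features, finding each by scanning a window of side $s$. It reads $Ks^2$ pixels. Chains started at distance $D$ meet when $Ks\approx D$. Each scan is ambiguous under rounding with probability about $1/s$, so the flicker is about $K/s$. Setting $K/s=\beta$ gives $Ks^2=D^{3/2}\beta^{-1/2}$.

### 4.3 Consequences for Model Reliability

For four views, Hou et al. observe the mean accuracy $\overline{\mathrm{VE}}$, the probability RE that all answers are correct, and the probability MA that all are wrong. They solve

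$$\mathrm{RE}=\theta r^4+(1-\theta)g^4,\quad \overline{\mathrm{VE}}=\theta r+(1-\theta)g,\quad \mathrm{MA}=\theta(1-r)^4+(1-\theta)(1-g)^4$$

in $[0,1]^3$ with $g\le r$, and report $A_{\rm adj}=\theta r$ as the accuracy due to knowledge.

**Corollary (Luck is reported as knowledge).** *Suppose the correct option is independent of $\omega$ and is the same in every view. For any four fixed views, the guess of Theorem 1 has $\overline{\mathrm{VE}}=1/4$, and every solution of these equations satisfies $A_{\rm adj}\ge 1/4-1/\log D$. Moreover, $\mathrm{RE}\ge1/4-1/\log D$, even if correctness is required in all views.*

**Proof.** Each fixed view is again an i.i.d. scene, so its accuracy is $1/4$. The bound on RE follows from the definition of Inc. Put $\varphi(x)=1-x^4-(1-x)^4$, which is at least $x$ on $[0,1/2]$. Since $g\le\overline{\mathrm{VE}}=1/4$,

$$(1-\theta)g\le\theta\varphi(r)+(1-\theta)\varphi(g)=1-\mathrm{RE}-\mathrm{MA}\le\mathrm{Inc}(f).$$

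Finally, $A_{\rm adj}=\overline{\mathrm{VE}}-(1-\theta)g$. $\square$

## 5 Case Studies

### 5.1 Case Study 1: Reading the Whole Neighborhood

On a large alphabet, a guess can find the smallest pixel value within distance $100D$ and derive its answer from that pixel. This takes $O(D^2)$ queries. Only the $O(D)$ edges crossing the boundary can change the winner, each with probability $O(D^{-2})$, so the flicker is $O(1/D)$. By Theorem 2(a), adaptivity saves at most logarithmic factors at this level of flicker.

### 5.2 Case Study 2: Shifts Without Rounding

The algorithm of Boyle et al. uses $\tilde O(D^{8/7})$ queries to find a landmark that survives a given lattice shift of length $D$ with probability $0.9$. The proof of Theorem 2 uses only one random lattice shift, together with swaps of adjacent pixels. Tolerance to rounding therefore has a polynomial cost. Theorem 1 shows that, at bounded flicker, arbitrary headings add only logarithmic factors to that cost.

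## 6 Discussion

**What Consistency Certifies.** Passing the test forces a guess to read polynomially more than $D$ pixels. It does not force the guess to read a constant fraction of the image, or any pixel related to the question.

**Limitations.** (1) We have not determined the exponent without the flicker condition. It lies in $[4/3,3/2]$. (2) Theorem 2(b) uses consistency under all admissible roundings, so it does not cover a test that samples a few views from one fixed resampler. (3) The construction needs a large alphabet, and the views preserve pixel values. Interpolation and sensor noise are outside the model. (4) The logarithmic factors in Theorem 1 are very large. The results are asymptotic and make no claim about how trained models guess.

## 7 Conclusion

We measured the cost of consistency under arbitrary headings, shifts and rounding. On i.i.d. textures with a large alphabet, a guess with flicker at most one needs $\tilde\Theta(D^{3/2})$ pixels. At that budget, no choice of these views prevents a guess from being counted as knowledge.

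# Appendix

## A Construction of the Guess

### A.1 Problem formulation

Identify the plane with $\mathbb C$, and write $B(p,x)$ for the closed disc of radius $x$ about $p$. Put $\lambda=\log D$, and call a probability **negligible** if it is at most $e^{-c\lambda^2}$. Let $L=2^{J+1}$ be the least power of two that is at least $(\beta D)^{1/4}\lambda^2$. Set

$$s=L^2\lambda^{130}/\beta,\qquad \ell=Ls,\qquad \rho=L^2s,\qquad K=\lfloor L^2/\lambda^2\rfloor,$$

$$H=\lambda^8\rho,\qquad V_0=\lambda^{-13}\rho^2,\qquad \eta=\lambda^{-60},\qquad M=\lceil\lambda^{122}\rceil .$$

Then

$$\rho\asymp D\lambda^{138},\qquad s\asymp\sqrt{D/\beta}\,\lambda^{134},\qquad K/s\le\beta\lambda^{-132},\qquad J\le C\lambda. \tag{1}$$

Split each pixel into a **digit** in $\mathbb Z/4$ and an independent **key**. A random table gives each key the following independent marks:

- a **beacon** flag, set with probability $\lambda^2/s^2$;
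- a **priority**, uniform in $[0,1]$;
- a **stop** flag, set with probability $1/K$;
- an **instruction** $(a,\zeta_1,\dots,\zeta_J)$ with independent entries, where $a$ is uniform in $[s,2s]$ and $\zeta_j$ is uniform on the annulus $2^{j+1}s\le|\zeta|\le2^{j+2}s$.

The table and the other random choices below will be fixed at the end.

### A.2 The algorithm

A **scan** of a region returns its beacon of least priority, with ties broken by a fixed rule. Let $N(p)$ be the result of scanning $B(p,s)$.

A beacon $x$ defines a **pointer** $F(x)$ through its instruction. First scan the annulus $a\le|y-x|\le a+2s$ to obtain $y_0$. Then put

$$y_j=N\Big(x+\zeta_j\frac{y_{j-1}-x}{|y_{j-1}-x|}\Big)\quad(1\le j\le J),\qquad F(x)=y_J .$$

Note that $|y_j-x|\ge2^js$. Each jump thus takes its direction from a baseline of comparable length, which keeps rounding errors bounded.

Choose $u_1,\dots,u_M$ uniformly in $B(0,H)$, $V_*$ uniformly in $[V_0,2V_0]$, and $H_*$ uniformly in $[H/4,H/2]$, all independently. The guess works in image coordinates:

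1. For each $i$, start at $N(u_i)$ and follow pointers to the first stop beacon. Give up if this needs more than $K$ steps, if a scan is empty, or if the walk leaves $B(0,2H)$.
2. Let $\hat V(z)$ be the area of $B(0,H)$ times the fraction of the $M$ walks that end at $z$.
3. Select every $z$ with $\hat V(z)\ge V_*$ and $|z|\le H_*$. Output the sum of their digits. If none is selected, output the digit of the central pixel.

The selected set depends only on keys, so the answer is uniform for every table. The guess reads only inside $B(0,3H)$. It makes at most $CMK\lambda s^2$ queries, which by (1) is within the claimed budget.

### A.3 Stability of scans

The keys in $B(0,D^2)$ are distinct except with probability $O(D^{-4})$. Given this event, the marks of these pixels are i.i.d. By Chernoff bounds, except with negligible probability, every disc of radius $s$ in this region contains between $1$ and $C\lambda^2$ beacons.

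Condition on such keys and beacon flags, and on the priorities. Instructions and stop flags remain independent. All walks considered below stay well inside this region, because $H+K\ell=o(D^2)$.

From now on, $N$ and $F$ refer to the scene $\omega$. Given a view, map the image plane to the scene plane by its pose. The guess then performs the same geometric operations, with every beacon displaced by at most $3$. Call a scan **safe** if no beacon lies within distance $110$ of the boundary of its region.

**Lemma A.1 (Safe scans).**

*(i) A safe scan in the computation of $F(x)$ has the same result in every view, provided the preceding scans of that computation do. A safe scan $N(p)$ has the same result in every view, even if $p$ is moved by at most $1$.*

*(ii) Each scan in the computation of $F(x)$ is unsafe with probability at most $C\lambda^2/s$. The same holds for $N(p)$ when $p$ is uniform in a disc of radius at least $s$.*

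**Proof.** (i) Distances between beacons change by at most $6$, which handles $y_0$. The unit vector from $x$ to $y_{j-1}$ changes by at most $12/(2^{j-1}s)$. The center of scan $j$ therefore moves by at most $3+96$, and its distance to any beacon changes by at most $102$. For $N(p)$, distances change by at most $4$. In each case the region contains the same beacons.

(ii) For $y_0$ there are at most $C\lambda^2$ relevant beacons, and each is near the boundary with probability at most $C/s$ over $a$. In the other cases the center has density $O(d^{-2})$ on a disc of radius $d$, for some $d\ge s$. There are at most $C\lambda^2d^2/s^2$ relevant beacons, and each is near the boundary with probability at most $Cs/d^2$. $\square$

### A.4 The pointer chain

Pointers of different beacons are independent. Hence, until it repeats a beacon, an orbit of $F$ is a Markov chain of the form

$$X_{k+1}=X_k+\xi_k+e_k,\qquad |e_k|\le s,$$

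where $\xi_k$ is uniform on $\ell\le|\xi|\le2\ell$ given the past.

**Lemma A.2 (Range and hitting).** *Except with negligible probability, the chain started at $N(p)$ stays within $\rho/4$ of $p$ for $K$ steps. From any start, it visits a given beacon during steps $1,\dots,K$ with probability at most $\gamma:=C\lambda/L^2$.*

**Proof.** The errors $e_k$ and the initial error total at most $(K+1)s\le\rho/8$. Since $\rho^2/(K\ell^2)\ge\lambda^2$, the maximal Azuma inequality gives the first claim. It equally bounds the distance from any starting beacon.

For the second claim, rescale so that $\ell=1$, and put the given beacon at the origin. A step lands on it with probability at most $L^{-2}\mathbf 1[|X_k|\le3]$. It therefore suffices to bound the expected time spent in $B(0,3)$ by $C\lambda$. By the strong Markov property, we may assume $|X_0|\le3$.

Let $w(x)=\sqrt{1+|x|^2}$ and $u=2\log w$. Then

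$$\Delta w\ge1/w,\qquad|\nabla w|\le1,\qquad\Delta u=4/w^4,\qquad|\nabla u|\le2/w .$$

For a smooth subharmonic $\phi$, circle averages increase with the radius, so $\mathbb E\phi(x+\xi)-\phi(x)\ge\frac14\min_{B(x,1)}\Delta\phi$. Using $|e_k|\le1/L$ and summing over $k<K$ gives

$$c\sum_k\mathbb E\frac1{w(X_k)}\le\mathbb Ew(X_K)+\frac KL,\qquad 
c\sum_k\Pr[|X_k|\le3]\le\mathbb Eu(X_K)+\frac CL\sum_k\mathbb E\frac1{w(X_k)} .$$

We have $\mathbb Ew(X_K)\le4+2\sqrt K+K/L\le CL$, so the first sum is at most $CL$. By Jensen's inequality, the second is then at most $C\log L\le C\lambda$. $\square$

### A.5 Existence of a large basin

For a point $p$, consider the orbit of $N(p)$ through step $K$. Let $W(p)$ be its first stop beacon, provided one exists and the orbit up to it stays in $B(p,\rho)$. Otherwise $W(p)$ is undefined. Let $V(z)$ be the area of the basin $W^{-1}(z)$.

**Lemma A.3 (Large basin).** *Except with negligible probability, some $z$ with $|z|\le H/8$ has $V(z)\ge3V_0$.*

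**Proof.** Fix a disc $Q\subset B(0,H)$ of radius $\rho$, and choose $p,p'$ independently and uniformly in it. Put $k=\lfloor K/3\rfloor$. Let $X$ and $Y$ be independent chains of $k$ beacons, started at $N(p)$ and $N(p')$.

Call such a path **good** if its beacons are distinct and lie within $\rho/4$ of its starting point. Since $\gamma K\le C/\lambda$, Lemma A.2 shows that each path is good with probability $1-o(1)$. Let $I=|X\cap Y|$ if both are good, and $I=0$ otherwise.

Good paths use a set of at most $C\lambda^2L^4$ beacons. By Cauchy–Schwarz,

$$\mathbb EI=\sum_z\Pr[X\text{ good},\,z\in X]^2\ge\frac{ck^2}{\lambda^2L^4}\ge c\lambda^{-6}.$$

Since $\Pr[X_0=z]\le s^2/\rho^2\le\gamma$, we have $\Pr[z\in X]\le2\gamma$. The Markov property gives $\Pr[z,z'\in X]\le4\gamma^2$ for $z\neq z'$. Therefore

$$\mathbb EI^2\le\sum_{z,z'}\Pr[z,z'\in X]^2\le2\gamma k+4\gamma^2k^2\le1,$$

and so $\Pr[I>0]\ge c\lambda^{-12}$.

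Now generate the pointers as follows. Follow $X$ until it ends or repeats. Follow $Y$ until it ends, repeats or meets $X$. Sample all remaining pointers independently. This gives the correct law.

On $\{I>0\}$, both orbits reach the last beacon of $X$ within $2k$ steps, and its pointer is still unexposed. By Lemma A.2, with probability $1-o(1)$ the next $k$ beacons are new, distinct, and within $\rho/4$ of it. With probability at least $c$, one of them is a stop beacon and no beacon of $X\cup Y$ is. Both orbits then stay within $\rho$ of their starting points, and $W(p)=W(p')$.

Write $\mu(z)$ for the fraction of $Q$ in $W^{-1}(z)$. We have shown

$$\mathbb E\max_z\mu(z)\ge\mathbb E\sum_z\mu(z)^2\ge c\lambda^{-12}\ge2\lambda^{-13}.$$

So with probability at least $\lambda^{-13}$, some $z$ has $\mu(z)\ge\lambda^{-13}$, and hence $V(z)\ge3V_0$. The event concerning $\mu$ depends only on instructions and stop flags within $2\rho$ of the center of $Q$. The disc $B(0,H/8)$ contains $c\lambda^{16}$ disjoint discs of radius $2\rho$, and their events are independent. $\square$

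### A.6 Consistency in all views

Call $p$ **reliable** if its orbit through step $K$ stays in $B(p,\rho)$ and all scans defining that orbit are safe. Each newly visited beacon has a fresh instruction. So for $p$ uniform in $B(0,H)$ or $B(0,2H)$, Lemma A.1 gives

$$\mathbb E[\text{number of distinct unsafe scans in the orbit}]\le CK\lambda^3/s\le C\beta\lambda^{-129}. \tag{2}$$

After a repetition an orbit visits nothing new, so Lemma A.2 also bounds its range. By Markov's inequality, except with probability $O(\lambda^{-2})$, the unreliable points of $B(0,2H)$ have area at most $\eta H^2$.

Choose a net of $O(HD^2)$ poses that approximates every pose to within distance $1$ on $B(0,H)$. Under a net pose, the points $u_i$ become i.i.d. uniform points of a disc of radius $H$. This disc contains the basin of every $z$ with $|z|\le2H/3$.

Since $M\eta^2\ge\lambda^2$, Hoeffding's inequality and a union bound apply. Except with negligible probability, for every net pose, the sample frequencies of these basins and of the unreliable set are within $\eta$ of their means.

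Now take any view and its net pose. By Lemma A.1(i), a walk whose net starting point $p$ is reliable ends at $W(p)$, or gives up if $W(p)$ is undefined. Hence, simultaneously for all views,

$$|\hat V(z)-V(z)|\le C\eta H^2=C\lambda^{-31}V_0\qquad(|z|\le2H/3). \tag{3}$$

In every view, the observed distance from $z$ to the center differs from $|z|$ by at most $D+3$. So only beacons with $|z|\le2H/3$ and $V(z)\ge V_0/2$ can be selected. Basins are disjoint, so there are at most $C\lambda^{29}$ such beacons.

The probability that one of them has $V(z)$ within the error (3) of $V_*$, or $|z|$ within $D+3$ of $H_*$, is at most

$$C\lambda^{29}\big(\lambda^{-31}+D/H\big)=O(\lambda^{-2}).$$

Otherwise every view selects exactly $\{z:V(z)\ge V_*,\ |z|\le H_*\}$, which is nonempty by Lemma A.3. Averaging over the random choices in the construction gives $\mathbb E\,\mathrm{Inc}(f)=O(\lambda^{-2})$.

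### A.7 Flicker

At most $4q$ swaps can change the answer on any scene. The events excluded in A.3, and all negligible events, therefore contribute $o(\beta)$.

We may thus assume that, in the unmoved image, all $M$ orbits stay within $\rho$ of their starting points. We may also assume that the selected set is nonempty. This follows from Lemma A.3 and Hoeffding's inequality, because scans in the unmoved image are exact.

Suppose a swap changes the result of a scan. By Lemma A.1(i), the first changed scan is unsafe. The swap must move a beacon that defines the region of this scan, or a beacon within distance $1$ of that region. There are at most $C\lambda^2$ such swaps per scan. By (2), their expected total number is at most $CM\lambda^2\beta\lambda^{-129}=O(\beta\lambda^{-5})$.

If no scan changes, the answer can change only when a beacon with $\hat V\ge V_0$ crosses the circle of radius $H_*$. Averaging over $H_*$, the expected number of such swaps is at most $C\lambda^{29}/H=o(\beta)$.

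Thus $\mathbb E\,\mathrm{Flk}(f)=o(\beta)$. By Markov's inequality, some choice of the table, the points $u_i$ and the thresholds satisfies both bounds of Theorem 1. $\square$

## B Lower Bounds

### B.1 Problem formulation

We may assume $q\le D^2$. Replace $f$ by $f\bmod2$, which has mean $1/2$ and no larger inconsistency or flicker. Assume that the tree reads exactly $q$ distinct pixels. Only finitely many pixels matter, so we work on a finite product space.

Let $v$ be a uniform lattice point of $B(0,D)$, and put $f_v(\omega)=f(\omega(\cdot+v))$. Then $\Pr[f_v\ne f]\le1/5$. The queries of $f_v$ relative to $v$ are independent of $v$, so each site is queried with probability at most $q/D^2$.

Tile $\mathbb Z^2$ by square **blocks** of side $b$, and put $n=b^2$. Let $\omega^B$ be the scene with block $B$ resampled. For a Boolean function $h$, define

$$\mathrm{Blk}(h)=\sum_B\Pr[h(\omega^B)\ne h(\omega)].$$

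### B.2 Reading from a hidden sample

Write $\psi=\sum_U\psi_U$ for the Efron–Stein decomposition, and $\psi^{=k}=\sum_{|U|=k}\psi_U$. We use the following case of a known theorem.

**Level-$k$ inequality (Keller et al., 2023).** *Let $E$ be an event of probability $\alpha>0$ in a finite product probability space. Suppose $\Pr[E\mid\omega_I=y]\le2^{|I|}\alpha$ for all $I,y$. Then, for $1\le k\le\frac14\log(1/\alpha)$,*

$$\|\mathbf 1_E^{=k}\|_2^2\le\alpha^2\big(C\log(1/\alpha)/k\big)^k .$$

**Lemma B.1 (Hidden samples).** *There is an absolute constant $c_0>0$ with the following property. Let $\kappa\ge1$ and $t\le c_0/\kappa$. Let $S$ be a random set of sites, independent of $\omega$, with $\Pr[U\subseteq S]\le t^{|U|}$ for all $U$. A randomized algorithm is given $S$ and reads only sites in $S$. For every value of $S$, suppose it reads each site with probability at most $\delta$ and accepts with probability at most $\delta$. Then every function $\phi(\omega)\in[0,1]$ satisfies*

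$$\mathbb E[\phi\,\mathbf 1_{\rm accept}]\le C\kappa\delta\,\mathbb E\phi+e^{-\kappa}.$$

**Proof.** By integrating over level sets, it suffices to treat $\phi=\mathbf 1_E$.

While $\Pr[E]>e^{-\kappa}$, choose $(T,x)$ to maximize $2^{-|T|}\Pr[E\mid\omega_T=x]$, and remove the piece $E\cap\{\omega_T=x\}$ from $E$. It suffices to show that the acceptance probability, conditional on each piece, is at most $C\kappa\delta$.

Fix a piece, and let $\alpha=\Pr[E\mid\omega_T=x]$ for the current $E$. Comparison with $T=\emptyset$ gives $|T|\le2\kappa$ and $\alpha\ge e^{-\kappa}$. Let $\psi=\mathbf 1_E(x,\cdot)/\alpha$, a probability density on the remaining coordinates. By maximality, the level-$k$ inequality applies. For $k>\frac14\log(1/\alpha)$, use $\|\psi\|_2^2=1/\alpha\le e^{4k}$ instead. In both cases,

$$\|\psi^{=k}\|_2^2\le(C\kappa)^k. \tag{4}$$

Modify the algorithm so that it stops and accepts just before reading a site of $T$. Its acceptance event $A$ contains the original one and does not depend on $\omega_T$. Also, $\Pr[A\mid S]\le3\kappa\delta$. It remains to bound $\mathbb E[\psi\mathbf 1_A]$.

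Fix $S$ and $k\ge1$, and put $P=\sum_{|U|=k,\,U\subseteq S}\psi_U$. We follow Schramm and Steif. Let $\mathcal F$ be the transcript, including the algorithm's randomness, and let $Q$ be the set it reads. Given $\mathcal F$, the degree-$k$ components of $P$ in the unread coordinates are exactly its terms with $U\cap Q=\emptyset$. Hence

$$\mathbb E[P\mid\mathcal F]^2\le\mathbb E[P^2\mid\mathcal F]-\sum_{U\cap Q=\emptyset}\|P_U\|_2^2 .$$

Averaging gives $\|\mathbb E[P\mid\mathcal F]\|_2^2\le k\delta\|P\|_2^2$. Terms $\psi_U$ with $U\not\subseteq S$ are uncorrelated with $A$, and $\mathbb E_S\|P\|_2^2\le t^k\|\psi^{=k}\|_2^2$. By Cauchy–Schwarz and (4),

$$\mathbb E[\psi\mathbf 1_A]\le3\kappa\delta+\sqrt{3\kappa\delta}\sum_{k\ge1}\sqrt{k\delta\,(C\kappa t)^k}\le C\kappa\delta,$$

provided $c_0$ is small enough. $\square$

### B.3 Relocating the queries

Set $\kappa=\lceil10\log D\rceil$. For $b\ge\kappa$, put $m=\lfloor c_0n/\kappa\rfloor$ and $t=m/n$. Then $t\asymp1/\kappa$.

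**Lemma B.2 (Relocation inequality).** *Let $h$ be a Boolean function of finitely many pixels with $\Pr[f_v\ne h]\le2/5$. Then*

$$D^2\le C\kappa^3q\,\big(b\,\mathrm{Flk}(h)+\mathrm{Blk}(h)\big).$$

*If $m\ge q$, the term $\mathrm{Blk}(h)$ may be omitted.*

**Proof.** *Step 1: the sampler.* Order the sites of each block uniformly at random, independently across blocks. Let $S$ consist of the first $m$ sites of every block.

Run the tree of $f_v$, calling its queries **requests**. For $j\le m$, answer its $j$-th request in block $B$ with the pixel of $\omega$ at the $j$-th site in the order of $B$. At request $m+1$ the block **overflows**. Answer that request, and all later ones in $B$, with fresh independent symbols.

For every choice of orders, the answers are i.i.d. The requests therefore have their original law and are independent of the orders. Each block receives at most $nq/D^2$ requests in expectation. So, given $S$, each of the following has probability at most $\delta:=q/(tD^2)$:

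- a given site of $\omega$ is read;
- a given site is requested;
- a given block overflows.

Also $\Pr[U\subseteq S]\le t^{|U|}$. Lemma B.1 thus applies with either of the last two events as acceptance.

The sampler's output $O$ has mean $1/2$ and sees only $\omega_S$. The Efron–Stein decomposition gives $\mathbb E_S\operatorname{Var}(\mathbb E[h\mid\omega_S])\le t/4$. Hence

$$\Pr[O\ne h(\omega)]\ge\tfrac12-\sqrt t. \tag{5}$$

*Step 2: the hybrids.* Define block-preserving permutations, starting from $\sigma_0=\mathrm{id}$. If request $i$ is for site $u_i$ and is answered from site $z_i$, put

$$w_i=\sigma_{i-1}(u_i),\qquad\tau_i=(w_i\ z_i),\qquad\sigma_i=\tau_i\sigma_{i-1}.$$

Otherwise put $\sigma_i=\sigma_{i-1}$. Inductively, $\sigma_i(u_j)=z_j$ for every sampled request $j\le i$. In particular, neither $w_i$ nor $z_i$ has been read before step $i$.

In experiment $i$, the sampler answers the first $i$ requests. A later request $u$ receives $\omega(\sigma_i(u))$, unless its block has overflowed by step $i$, in which case it receives a fresh symbol. Let $\Phi_i$ be the probability that the output differs from $h(\omega)$. Then $\Phi_0\le2/5$, and $\Phi_q$ satisfies (5).

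To compare experiments $i-1$ and $i$, condition on $v$, the orders and the first $i-1$ answers. There are three cases.

- *Request $i$ is sampled.* Experiment $i$ on $\omega$ has the output of experiment $i-1$ on $\omega\circ\tau_i$. These scenes have the same conditional law. The two conditional probabilities therefore differ by at most the probability that $h(\omega\circ\tau_i)\ne h(\omega)$.
- *Request $i$ makes $B$ overflow.* The same argument applies with the scene $\omega'$ obtained by resampling the unread sites of $B$. The pairs $(\omega,\omega^B)$ and $(\omega',\omega^B)$ have the same conditional law. The difference is therefore at most twice the probability that $h(\omega^B)\ne h(\omega)$.
- *The block has already overflowed.* The experiments coincide.

For a site $w$ in block $B$, put

$$\phi_w(\omega)=\frac1n\sum_{z\in B}\mathbf 1\big[h(\omega\circ(w\ z))\ne h(\omega)\big].$$

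Given $\omega$ and the sampler's past, $z_i$ is uniform on at least $n/2$ sites. Summing over $i$ gives

$$\Phi_q-\Phi_0\le2\,\mathbb E\sum_{i\text{ sampled}}\phi_{w_i}(\omega)+2\sum_B\Pr\big[B\text{ overflows},\ h(\omega^B)\ne h(\omega)\big]. \tag{6}$$

*Step 3: multiplicities.* The site $\sigma_i^{-1}(w)$ changes only when $w\in\{w_i,z_i\}$. Once $w$ has been read, it never occurs again as $w_i$. So at the first occurrence of $w$ as $w_i$, we have $u_i=w$.

Condition on the whole sequence of requests. After an occurrence $w_i=w$, the site $\sigma_i^{-1}(w)=\sigma_{i-1}^{-1}(z_i)$ is uniform on at least $n/2$ sites. A further occurrence requires it to be one of the at most $m$ sampled requests in its block. This has probability at most $2t\le1/e$.

Hence, except with probability $qe^{-\kappa}$, no site occurs more than $\kappa$ times. It follows that

$$\mathbb E\sum_{i\text{ sampled}}\phi_{w_i}\le\kappa\sum_w\mathbb E\big[\phi_w\mathbf 1_{w\text{ requested}}\big]+q^2e^{-\kappa}.$$

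*Step 4: summation.* Only $O(D^4)$ sites can be requested, and only $O(D^4)$ blocks can overflow. Applying Lemma B.1 to each of them turns (6) into

$$\Phi_q-\Phi_0\le C\kappa^2\delta\sum_w\mathbb E\phi_w+C\kappa\delta\,\mathrm{Blk}(h)+O(\kappa D^4e^{-\kappa}).$$

Write $(w\ z)$ as a product of adjacent swaps along the path that runs horizontally and then vertically, using each edge at most twice. Every intermediate scene is i.i.d., and each edge lies on at most $b^3$ such paths. Therefore $\sum_w\mathbb E\phi_w\le2b\,\mathrm{Flk}(h)$.

Finally, $\Phi_q-\Phi_0\ge1/10-o(1)$ and $\delta\le C\kappa q/D^2$, which proves the inequality. If $m\ge q$, no block overflows. $\square$

### B.4 Block influence of a decision tree

**Lemma B.3 (Block influence).** *For $b\ge2$, we have $\mathrm{Blk}(f)\le24b\,\mathrm{Flk}(f)+144q/b^2$.*

**Proof.** Fix the pixels outside a block $B$, and put $k=\lfloor n/4\rfloor$. Let $\epsilon_B$ be the conditional probability that the tree makes more than $k$ queries in $B$. Let $f'$ be the tree that outputs $0$ instead of making a further query there, padded to make exactly $k$. A bar denotes the average over all permutations of $B$.

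The function $\psi=\bar f'-\mathbb Ef'$ is symmetric. Its conditional expectation given the transcript of $f'$ is therefore a fixed function of the $k$ answers, regardless of their positions. By the Efron–Stein decomposition, this function has squared norm at most $(k/n)\|\psi\|_2^2$. So

$$\|\psi\|_2^2=\operatorname{Cov}(f',\psi)\le\tfrac12\operatorname{sd}(f')\,\|\psi\|_2 .$$

By the triangle inequality, $\operatorname{sd}(f')\le2\|f'-\bar f'\|_2$. Since $\|f-f'\|_2^2\le\epsilon_B$, we obtain $\operatorname{sd}(f)\le2\|f-\bar f\|_2+3\sqrt{\epsilon_B}$. Squaring and averaging over the outside pixels gives

$$\Pr[f(\omega^B)\ne f(\omega)]\le8\Pr[f(\omega\circ\sigma)\ne f(\omega)]+36\,\mathbb E\epsilon_B,$$

where $\sigma$ is a uniform permutation of $B$.

Every permutation of a $b\times b$ grid is a product of at most $3b$ rounds of disjoint adjacent swaps (Alon et al., 1994). The probability on the right is thus at most $3b\sum_{e\subset B}\Pr[f(\omega\circ\tau_e)\ne f(\omega)]$. Sum over $B$, using $\sum_B\mathbb E\epsilon_B\le4q/n$. $\square$

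**Proof of Theorem 2(a).** Apply Lemmas B.2 and B.3 with $h=f$ and $b=\lceil\sqrt{D/\beta}\,\rceil$. This gives

$$D^2\le C\kappa^3\big(q\sqrt{D\beta}+q^2\beta/D\big).$$

With $x=q\sqrt\beta/D^{3/2}$, the inequality reads $1\le C\kappa^3(x+x^2)$. Hence $x\ge c/\kappa^3$. $\square$

### B.5 Removing the flicker condition

**Lemma B.4 (A nearby function with bounded flicker).** *There is a Boolean function $h$ of finitely many pixels with $\Pr[h\ne f]\le\mathrm{Inc}(f)$ and $\mathrm{Flk}(h)\le72$.*

**Proof.** For $a\in\{0,1\}^{\mathbb Z^2}$, let $G(\omega,a)$ be the maximum of $f(\omega\circ\pi)$ over all products $\pi$ of disjoint adjacent swaps whose endpoints have $a=1$. These permutations are views, so $\Pr_\omega[G\ne f]\le\mathrm{Inc}(f)$ for every $a$.

The function $G$ depends on finitely many coordinates and increases with $a$. Let the entries of $a$ be independent Bernoulli$(p)$ variables, and let $I_x$ be the probability that $a_x$ is pivotal. The Margulis–Russo formula (Russo, 1981) states that $\frac{d}{dp}\mathbb EG=\sum_xI_x$. So $\sum_xI_x\le3$ for some $p\in[1/3,2/3]$.

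For an edge $e=xy$, let $a^0$ and $a^1$ set both endpoints to $0$ and to $1$, respectively. A permutation allowed by $a^0$ fixes $x$ and $y$, and its product with $\tau_e$ is allowed by $a^1$. Hence

$$G(\omega,a^0)\le G(\omega\circ\tau_e,a^1),$$

and likewise with the two scenes exchanged. So if $G(\omega,a)\ne G(\omega\circ\tau_e,a)$, then $G(\cdot,a^0)\ne G(\cdot,a^1)$ on at least one of the two scenes. For each scene, this has probability at most $3(I_x+I_y)$.

Summing over edges gives $\mathbb E_a\mathrm{Flk}(G(\cdot,a))\le24\sum_xI_x\le72$. Fix an $a$ that satisfies this bound. $\square$

**Proof of Theorem 2(b).** The function $h$ of Lemma B.4 satisfies $\Pr[f_v\ne h]\le2/5$. Take $b=\lceil\kappa\sqrt q\,\rceil$, so that $m\ge q$. Lemma B.2 gives $D^2\le C\kappa^4q^{3/2}$, and hence $q\ge cD^{4/3}/\kappa^3$. $\square$

**Remark (Why the exponents differ).** The function in Lemma B.4 need not have a shallow decision tree, so Lemma B.3 does not apply to it. This is the only step that prevents the argument from giving exponent $3/2$ without a flicker condition.
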